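# A short proof that the fuzzy Tukey depth is a semilinear and geometric depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tukey depth extends to fuzzy subsets of $\mathbb R^p$ with non-empty compact convex levels. González-De La Fuente, Nieto-Reyes and Terán showed that, with $F$-symmetry as the notion of symmetry, this extension is a semilinear depth, and a geometric depth for the metrics $\rho_r$, $1<r<\infty$. We give a short, self-contained proof of their theorem. Apart from a change of variables for affine invariance, every property comes from one comparison of tail probabilities. Strict convexity is not needed, so the proof also covers the metric $\rho_1$.

## 1. Introduction

Fuzzy sets go back to Zadeh [10], and halfspace depth to Tukey [9]. The former model imprecise observations, while the latter ranks the points of $\mathbb R^p$ from the center of a distribution outwards. Zuo and Serfling [11] singled out four properties that such a ranking should have: affine invariance, maximality at a center of symmetry, monotonicity from a deepest point, and vanishing at infinity.

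González-De La Fuente, Nieto-Reyes and Terán [4] gave an algebraic and a metric version of that list for fuzzy data, called semilinear and geometric depth. Their main result, [4, Theorem 6.6], is that a fuzzy Tukey depth fulfills both. Its proof treats maximality by a case analysis on medians, and algebraic monotonicity by splitting a family of halfspaces into three parts. Metric monotonicity is obtained from a theorem on isometric embeddings into strictly convex Banach spaces. Vanishing at infinity is obtained by extracting a direction of divergence. The same authors adapt these arguments in [5] to random compact convex sets, where the depth agrees with that of Cascos, Li and Molchanov [1]. In [6] they quote the theorem and study continuity.

Our objective is to prove the whole theorem without that apparatus. There are three simplifications.

1. The two kinds of halfspaces are described by one family of functionals, closed under change of sign. Maximality and monotonicity then follow from the same one-line inequality.
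2. We do not show that a fuzzy set metrically between two others is a convex combination of them. It is enough that its support function lies pointwise between theirs. This follows from the triangle inequality and continuity, even for $r=1$.
3. One tail bound gives every form of vanishing at infinity.

Several of the ideas are borrowed. The comparison of halfspaces and the tail bound are the classical arguments in $\mathbb R^p$ [2, 11]. That an infimum of univariate depths inherits their properties was developed by Dyckerhoff [3] and, in Banach spaces, by Mosler and Polyakova [7]. Nagy, Mrkvička and Elías [8] study the monotonicity of such infima with respect to bands of functions. Our contribution is to link the metrics $\rho_r$ to bands (Lemma 3.1) and to obtain from this a direct proof of the full theorem. No result of the cited papers is used in the proof. We have not found the case $r=1$ in the literature.

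Section 2 fixes the notation. Section 3 compares notions of betweenness, and Section 4 states the theorem. The proofs are collected in Section 5, and Section 6 has some closing comments.

## 2. Preliminaries and notation

Let $\mathcal F_c(\mathbb R^p)$ be the class of functions $A:\mathbb R^p\to[0,1]$ whose levels

$$A_\alpha=\{x:A(x)\ge\alpha\}\quad(0<\alpha\le1),\qquad A_0=\operatorname{cl}\{x:A(x)>0\}$$

are all non-empty, compact and convex. We call its elements fuzzy sets. We write $I_K$ for the indicator function of $K$, $\mathbb S^{p-1}$ for the unit sphere, and $e_1,\dots,e_p$ for the canonical basis.

### 2.1. Arithmetics and support functions

Sums, products by scalars and products by non-singular matrices act level by level. For $u\in\mathbb R^p$ and $\alpha\in[0,1]$, set

$$s_A(u,\alpha)=\max_{v\in A_\alpha}\langle u,v\rangle,\qquad \|A\|=\max_{v\in A_0}\|v\|.$$

Unless stated otherwise, the support function $s_A$ is considered on $\mathbb S^{p-1}\times[0,1]$. We need three standard facts.

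**(S1)** $s_{\gamma A+\gamma'B}=\gamma s_A+\gamma's_B$ for $\gamma,\gamma'\ge0$, and $s_{MA}(u,\alpha)=s_A(M^Tu,\alpha)$. Both identities hold for all $u\in\mathbb R^p$.

**(S2)** $|s_A|\le\|A\|$, and $s_A$ attains the value $\|A\|$.

**(S3)** $s_A$ is continuous in $u$. In $\alpha$, it is left continuous on $(0,1]$ and right continuous at $0$.

Fact (S1) is immediate from the definition. The bound in (S2) is the Cauchy–Schwarz inequality. It is attained at $\alpha=0$ in the direction of a point of $A_0$ of largest norm (in any direction if $\|A\|=0$).

For (S3), note that $s_A$ is $\|A\|$-Lipschitz in $u$ and non-increasing in $\alpha$. It is left continuous because a closed halfspace that meets all the nested compact sets $A_\beta$, $\beta<\alpha$, meets their intersection $A_\alpha$. It is right continuous at $0$ because $\bigcup_{\beta>0}A_\beta$ is dense in $A_0$.

### 2.2. Metrics

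Let $\|\cdot\|_r$ be the $L^r$-norm for the uniform probability on $\mathbb S^{p-1}\times[0,1]$, and let $d_H$ be the Hausdorff metric. Define

$$\rho_r(A,B)=\|s_A-s_B\|_r\quad(1\le r<\infty),\qquad d_\infty(A,B)=\sup_{\alpha\in[0,1]}d_H(A_\alpha,B_\alpha).$$

The normalization of the measure does not affect the properties in Section 2.4. Each of these metrics $d$ satisfies

$$d(A,B)\le\|A\|+\|B\|.\tag{1}$$

For $\rho_r$ this follows from (S2). For $d_\infty$ it holds because $\|v-w\|\le\|A\|+\|B\|$ whenever $v\in A_\alpha$ and $w\in B_\alpha$.

### 2.3. Fuzzy random variables

Let $(\Omega,\mathcal A,P)$ be a probability space. A map $\mathcal X:\Omega\to\mathcal F_c(\mathbb R^p)$ is a *fuzzy random variable* if $\{\mathcal X_\alpha\cap K\ne\emptyset\}\in\mathcal A$ for every $\alpha$ and every compact convex $K$.

A closed halfspace is a countable union of such sets $K$, so each $s_{\mathcal X}(u,\alpha)$ is a real random variable. So is $\|\mathcal X\|$, which is finite and equals the supremum of $s_{\mathcal X}(u,0)$ over a countable dense set of directions.

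We say that $\mathcal X$ is *$F$-symmetric* with respect to $A$ if, for all $(u,\alpha)$, the variable $s_{\mathcal X}(u,\alpha)-s_A(u,\alpha)$ has the same distribution as its negative.

### 2.4. Statistical depth for fuzzy sets

The following properties of a non-negative function $D(\cdot\,;\cdot)$ come from [4]. They are required for every fuzzy random variable $\mathcal X$.

**(P1)** $D(MA+B;M\mathcal X+B)=D(A;\mathcal X)$ for all fuzzy sets $A,B$ and all non-singular $p\times p$ matrices $M$.

**(P2)** If $\mathcal X$ is symmetric with respect to $A$, then $A$ maximizes $D(\cdot\,;\mathcal X)$.

In the remaining properties, $A$ is any maximizer of $D(\cdot\,;\mathcal X)$ and $d$ is a metric.

**(P3a)** $D(A;\mathcal X)\ge D((1-\lambda)A+\lambda C;\mathcal X)\ge D(C;\mathcal X)$ for all $C$ and all $\lambda\in[0,1]$.

**(P3b)** $D(A;\mathcal X)\ge D(B;\mathcal X)\ge D(C;\mathcal X)$ whenever $d(A,C)=d(A,B)+d(B,C)$.

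**(P4a)** $D(A+\lambda B;\mathcal X)\to0$ as $\lambda\to\infty$, for all $B\ne I_{\{0\}}$.

**(P4a\*)** $D(A+B_n;\mathcal X)\to0$ whenever $|s_{B_n}(e_i,\alpha)|\to\infty$ for some $i$ and $\alpha$.

**(P4b)** $D(A_n;\mathcal X)\to0$ whenever $d(A_n,A)\to\infty$.

A *semilinear depth* satisfies P1, P2, P3a and P4a. A *geometric depth* with respect to $d$ satisfies P1, P2, P3b and P4b.

## 3. Relationship between notions of betweenness

We say that $B$ lies in the *band* of $A$ and $C$ if

$$\min(s_A,s_C)\le s_B\le\max(s_A,s_C)$$

everywhere on $\mathbb S^{p-1}\times[0,1]$. By (S1), all convex combinations of $A$ and $C$ lie in their band. The same is true of the fuzzy sets that are between them for $\rho_r$.

**Lemma 3.1.** *Let $1\le r<\infty$ and $A,B,C\in\mathcal F_c(\mathbb R^p)$. If $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$, then $B$ lies in the band of $A$ and $C$.*

For $r=1$, the fuzzy set $B$ need not be a convex combination, so the reduction of P3b to P3a made in [4] is not available.

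**Example 3.2.** Take $A=I_{[0,2]}$, $B=I_{[0,3]}$ and $C=I_{[1,3]}$. Then $\rho_1(A,B)=\rho_1(B,C)=1/2$ and $\rho_1(A,C)=1$. The convex combinations of $A$ and $C$ are the fuzzy sets $I_{[\lambda,2+\lambda]}$, and none of them equals $B$.

## 4. The Tukey depth

**Definition 4.1** ([4]). The Tukey depth of $U\in\mathcal F_c(\mathbb R^p)$ with respect to a fuzzy random variable $\mathcal X$ is

$$D_{FT}(U;\mathcal X)=\inf_{u\in\mathbb S^{p-1},\ \alpha\in[0,1]}\min\bigl\{P(s_{\mathcal X}(u,\alpha)\le s_U(u,\alpha)),\ P(s_{\mathcal X}(u,\alpha)\ge s_U(u,\alpha))\bigr\}.$$

The next result is [4, Theorem 6.6] with the value $r=1$ added. It assumes neither integrability nor continuity of the distribution of $\mathcal X$.

**Theorem 4.2.** *Take $F$-symmetry as the notion of symmetry in P2. Then $D_{FT}$ is a semilinear depth and, for every $r\in[1,\infty)$, a geometric depth with respect to $\rho_r$. It also satisfies P4a\*, and P4b for $d_\infty$.*

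**Remark 4.3.** The proof of P4b in [4] uses Proposition 8.3 there (see also [5, Proposition 4.8]). That proposition asserts that $d_\infty(A_n,A)\to\infty$ implies $s_{A_n}(u,0)\to\infty$ for some fixed $u$. This is true only along a subsequence, as $A_n=I_{\{(-1)^nn\}}$ shows for $p=1$. The argument in [4] can be repaired by passing to subsequences. The issue does not arise below, where the direction depends on the fuzzy set.

## 5. Proofs

**Proof of Lemma 3.1.** Put $f=|s_A-s_C|$ and $g=|s_A-s_B|+|s_B-s_C|$. The conclusion is equivalent to $f=g$ everywhere. We have $0\le f\le g$ and, by the triangle inequality in $L^r$,

$$\|g\|_r\le\rho_r(A,B)+\rho_r(B,C)=\|f\|_r<\infty.$$

Hence $f=g$ almost everywhere. By Fubini's theorem and continuity in $u$, for almost every $\alpha$ we have $f(\cdot,\alpha)=g(\cdot,\alpha)$ on the whole sphere. Those $\alpha$ are dense in $[0,1]$, so the one-sided continuity in (S3) extends the equality to all $\alpha$. $\square$

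**Proof of Theorem 4.2.** Write $D(U)=D_{FT}(U;\mathcal X)$. Let $\mathcal L$ be the family of functionals $U\mapsto\pm s_U(u,\alpha)$, with both signs and all $(u,\alpha)\in\mathbb S^{p-1}\times[0,1]$. Definition 4.1 reads

$$D(U)=\inf_{\ell\in\mathcal L}P(\ell(\mathcal X)\ge\ell(U)).$$

Consequently, for $\ell\in\mathcal L$ and $t\in\mathbb R$,

$$\ell(U)\ge t\quad\Longrightarrow\quad D(U)\le P(\ell(\mathcal X)\ge t).\tag{2}$$

*Proof of P1.* The events in Definition 4.1 do not change when $u$ is multiplied by a positive number, so we may let $u$ range over $\mathbb R^p\setminus\{0\}$. By (S1),

$$s_{M\mathcal X+B}(u,\alpha)-s_{MA+B}(u,\alpha)=s_{\mathcal X}(M^Tu,\alpha)-s_A(M^Tu,\alpha).$$

Since $M^T$ permutes $\mathbb R^p\setminus\{0\}$, the two depths in P1 are infima of the probabilities of the same events.

*Proof of P2.* Let $\mathcal X$ be $F$-symmetric with respect to $A$, and fix a fuzzy set $U$ and $\ell\in\mathcal L$. By symmetry, $P(\ell(\mathcal X)\ge\ell(A))$ is unchanged when $\ell$ is replaced by $-\ell$, so we may assume $\ell(U)\ge\ell(A)$. Then (2) gives $D(U)\le P(\ell(\mathcal X)\ge\ell(A))$. Taking the infimum over $\ell$ yields $D(U)\le D(A)$.

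*Proof of P3a and P3b.* Let $B$ lie in the band of $A$ and $C$. Each $\ell\in\mathcal L$ satisfies $\ell(A)\ge\ell(B)$ or $\ell(C)\ge\ell(B)$, so (2) gives $\min\{D(A),D(C)\}\le P(\ell(\mathcal X)\ge\ell(B))$. Taking the infimum over $\ell$,

$$\min\{D(A),D(C)\}\le D(B).\tag{3}$$

If $A$ has maximal depth, it follows that $D(A)\ge D(B)\ge D(C)$. This proves P3a, since convex combinations lie in the band. By Lemma 3.1, it also proves P3b for $\rho_r$.

*Proof of P4a, P4a\* and P4b.* Given $U$, by (S2) there is $\ell\in\mathcal L$ with $\ell(U)=\|U\|$, and $\ell(\mathcal X)\le\|\mathcal X\|$. Thus (2) gives

$$D(U)\le P(\|\mathcal X\|\ge\|U\|).\tag{4}$$

As $\|\mathcal X\|$ is finite, $D(U)\to0$ when $\|U\|\to\infty$. By (S1), (S2) and (1), with $d=\rho_r$ or $d=d_\infty$,

$$\begin{aligned}
\|A+\lambda B\|&\ge\lambda\|B\|-\|A\|,\\
\|A+B_n\|&\ge|s_{B_n}(e_i,\alpha)|-\|A\|,\\
\|A_n\|&\ge d(A_n,A)-\|A\|.
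\end{aligned}$$

The right-hand sides tend to infinity under the hypotheses of P4a (where $\|B\|>0$), P4a\* and P4b, respectively. $\square$

## 6. Concluding remarks

Both kinds of monotonicity are instances of (3), and all kinds of vanishing at infinity are instances of (4). Neither inequality requires a deepest fuzzy set to exist, and (4) gives an explicit bound on the decay.

The definitions in [4] allow the depth to be restricted to subclasses of fuzzy sets and of fuzzy random variables. We used the maximality of $A$ only to compare $D(A)$ with $D(B)$ and $D(C)$. The proof therefore applies to such restrictions as well, with each property read for the arguments at which the restricted depth is defined.

Finally, the conclusion for $d_\infty$ cannot be strengthened to geometric depth, since P3b fails for that metric [4, Example 5.6]. The step that breaks down is in Lemma 3.1: two functions $0\le f\le g$ can have the same supremum without being equal almost everywhere.
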